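# Limits to Covariate Balance in Approximation Algorithms for Matching with Several Control Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one control group, a polynomial-time algorithm can balance a nominal covariate as well as the data permit and find the closest match with that balance. For two control groups, Karmakar, Small and Rosenbaum approximate the minimum distance under a constraint called near-fine balance. We ask how far the balance can be improved while the distance stays within a constant factor of that of the closest best-balanced design. Imbalance is the range of the groups' frequencies, summed over categories. By this measure, near-fine balance can leave twice the minimum. If the two control groups supply equally many controls, one network flow attains the minimum. Unless P = NP, this is possible for no other fixed matching ratios with two or more control groups: for each of them, including 1-3-1 matching, no polynomial-time algorithm comes within a certain constant factor of the minimum imbalance while offering any finite guarantee on distance. Under the same assumption, the best attainable factor for imbalance with two control groups tends to $1+1/(2e)$ as the quotient of the two ratios grows, and with one control from each of $m$ groups it is $\{1+o(1)\}\ln m$. The lower bounds use a number of categories that grows with the sample size.

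Keywords: Approximation algorithm; fine balance; hardness of approximation; matching; multiple control groups; observational study.

## 1 Balance and distance in the construction of a matched design

### 1.1 With one control group, both can be optimized

A matched design should place similar people together, and its groups should have similar distributions of covariates. Fine balance asks that a nominal covariate, often with many categories, have the same distribution in every matched group; see Rosenbaum, Ross and Silber (2007). This is impossible when some category is short of controls. For two groups, Yang et al. (2012) minimize the deviation from fine balance and, among matches with that deviation, minimize the total distance, all in polynomial time.

### 1.2 What changes when a comparison is added?

With three groups, minimizing distance is NP-hard; see Crama and Spieksma (1992). Karmakar, Small and Rosenbaum (2019), henceforth KSR, match each treated unit to $\rho$ controls from one group and $\kappa$ from another. Their distance is at most $1+\max(\rho,\kappa)$ times the minimum over designs with near-fine balance, a constraint that maximizes the part of the distribution common to all three groups. For another method with several groups, see Nattino, Song and Lu (2022).

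Near-fine balance does not say where the remaining controls come from. The two control groups may draw them from different categories, so that a comparison intended to detect hidden bias is itself needlessly confounded by an observed covariate. Can near-fine balance be replaced by minimal imbalance? We show that it can when $\rho=\kappa$, and otherwise cannot unless P = NP. We also find, in two limits, how close to minimal imbalance an algorithm can come.

Earlier hardness results for balance involve several nominal covariates; see Sauppe, Jacobson and Sewell (2014) and Hochbaum and Rao (2020). The closest is Hochbaum, Levin and Rao (2020), who classify two-group problems by the number of covariates and the matching ratio. Here there is one nominal covariate, and the minimum imbalance is easy to compute. The difficulty is to approach it without losing all control of distance.

## 2 Motivating example: near-fine balance need not be minimal imbalance

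Take $\rho=\kappa=1$. Two treated units are in categories 1 and 2. The first control group has units in categories 2, 3, 4, 4, and the second has units in categories 1, 3, 5, 5. No category occurs in all three groups, so every design is near-fine. Distance is the absolute difference in a covariate that equals 0 for treated units, 100 for controls in categories 4 and 5, and 101 for the other controls.

The algorithm of KSR selects categories $\{4,4\}$ and $\{5,5\}$, with total distance 400, and no two groups share a category. Selecting $\{2,3\}$ and $\{1,3\}$ gives distance 404 and halves the imbalance in each of the three pairwise comparisons.

## 3 Problem and main result

### 3.1 Designs and distances

There are $I$ treated units and $m\ge2$ control groups. The number $m$ and the positive integer ratios $\rho_1,\dots,\rho_m$ are fixed, and group $g$ has at least $\rho_gI$ units. When $m=2$, write $\rho=\rho_1\ge\kappa=\rho_2$ and $r=\rho/\kappa$.

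An *assignment* for group $g$ gives each treated unit $\rho_g$ controls from that group, using no control twice. A *design* $\mathcal B$ has one assignment for each group, and a *block* is a treated unit with its controls. Distances between units of different groups are nonnegative integers. As in KSR, they satisfy $\delta_{jk}\le\delta_{ij}+\delta_{ik}$ whenever $i$ is treated and $j,k$ are controls from different groups. The total distance $\delta_{\mathcal B}$ sums the between-group distances within blocks.

Let $R=\sum_g\rho_g$. Let $W_g$ be $1+R-\rho_g$ times the total treated-control distance in the assignment for group $g$, and put $W_{\mathcal B}=\sum_gW_g$. Applying the triangle inequality to each pair of controls from different groups, as KSR do, gives
$$\delta_{\mathcal B}\le W_{\mathcal B}\le\beta_0\,\delta_{\mathcal B},\qquad \beta_0=1+R-\min_g\rho_g. \tag{1}$$
For $m=2$, $\beta_0$ is their factor $1+\max(\rho,\kappa)$. Let $W_{\max}$ be $\beta_0$ times the sum of all distances, so that $W_{\mathcal B}\le W_{\max}$.

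### 3.2 Imbalance and near-fine balance

There are $C$ categories. Category $c$ contains $p_c$ treated units and $f_{cg}$ units of group $g$, of whom the design uses $\rho_gx_{cg}$. Thus $\sum_cx_{cg}=\sum_cp_c=I$. The *imbalance* is
$$\Delta_{\mathcal B}=\sum_c\{\max(p_c,x_{c1},\dots,x_{cm})-\min(p_c,x_{c1},\dots,x_{cm})\}.$$
For $m=2$, $\Delta_{\mathcal B}/I$ is the sum of the three pairwise total variation distances between the matched groups.

Put $f_{c\min}=\min(p_c,f_{c1}/\rho_1,\dots,f_{cm}/\rho_m)$. Call an assignment *feasible* if $x_{cg}\ge f_{c\min}$ for all $c$. A design is *near-fine* in the sense of KSR if all its assignments are feasible. Write $a^+=\max(a,0)$, write $|z|$ for the sum of the entries of a vector, and define the surpluses $s_{cg}=(x_{cg}-p_c)^+$, with $s_g=(s_{1g},\dots,s_{Cg})$. Finally, let
$$D=I-\sum_cf_{c\min},\qquad U=\sum_c\max_gs_{cg}.$$

**Lemma 1.** *(i) If $x_{cg}<p_c$ and $x_{dg}>p_d$, then replacing a matched group $g$ control in category $d$ by an unmatched one in category $c$ does not increase the imbalance. (ii) Every design of minimal imbalance is near-fine. (iii) A near-fine design has $\Delta_{\mathcal B}=D+U$, and both $D$ and $U$ lie between $\max_g|s_g|$ and $\sum_g|s_g|$.*

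**Proof.** The replacement moves $x_{cg}$ toward $p_c$ and $x_{dg}$ toward $p_d$ without passing them, so no maximum rises and no minimum falls. Repeating it as long as possible yields $x_{cg}\ge\min(p_c,f_{cg}/\rho_g)$ everywhere, hence a near-fine design. If the original design was not near-fine, some minimum has risen. This proves (i) and (ii).

In a near-fine design the minimum in category $c$ equals $f_{c\min}$. Hence $\Delta_{\mathcal B}=D+U$ and $D=\sum_c\max_g(p_c-x_{cg})^+$. The bounds follow because $\sum_c(p_c-x_{cg})^+=|s_g|$. ■

By (iii), $D/m\le U\le mD$, so a near-fine design has at most $m$ times the minimum imbalance. Section 2 attains this bound for $m=2$.

### 3.3 The best attainable guarantee

Following the order of priorities in Yang et al. (2012), let $\overline{\mathcal B}$ have the least distance among designs of minimal imbalance. An *$(\alpha,\beta)$-algorithm* is a deterministic polynomial-time algorithm that always returns a design with
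$$\Delta_{\mathcal B}\le\alpha\,\Delta_{\overline{\mathcal B}}\qquad\text{and}\qquad\delta_{\mathcal B}\le\beta\,\delta_{\overline{\mathcal B}}.$$
By Lemma 1, KSR's method is a $(2,\beta_0)$-algorithm. Let $\alpha^*=\alpha^*(\rho_1,\dots,\rho_m)$ be the infimum of those $\alpha$ for which an $(\alpha,\beta)$-algorithm exists for some constant $\beta$.

**Theorem 1.** *Assume P ≠ NP.*

*(a) If $m=2$ and $\rho=\kappa$, there is a $(1,\beta_0)$-algorithm. For all other fixed ratios with $m\ge2$, $\alpha^*>1$.*

*(b) If $m=2$, then $\alpha^*\le1+1/(2e)$ whenever $\rho/\kappa$ is an integer, and $\alpha^*\to1+1/(2e)$ as $\rho/\kappa\to\infty$.*

*(c) For all ratios, $\alpha^*\le1+\ln m$. If every $\rho_g=1$, then $\alpha^*/\ln m\to1$ as $m\to\infty$.*

The upper bounds are proved in §4 and do not need P ≠ NP. The lower bounds are proved in §5. They hold even if $\beta$ is any finite function of the input and distance is the absolute difference in one covariate.

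## 4 Algorithms and guarantees

If $D=0$, every near-fine design has zero imbalance, and it suffices to minimize each $W_g$ over feasible assignments. So assume $D>0$ throughout this section.

### 4.1 Two control groups with equal ratios

When $\rho=\kappa$, flow can enter a category through one control group and leave through the other. Zhang et al. (2023) also use a network with treated units at both ends, in their case for a single control group.

**Proposition 1.** *If $m=2$ and $\rho=\kappa$, one minimum cost flow gives a $(1,\beta_0)$-algorithm.*

**Proof.** Each treated unit supplies $\rho$ units of flow, and a copy of it demands $\rho$ units. Category $c$ has three nodes joined by arcs $c'\to c\to c''$. Arcs of capacity one run from treated units to controls of group 1, from each such control to the node $c'$ of its category, from $c''$ to the group 2 controls in category $c$, and from those controls to the treated copies. A hub is joined to every node $c$ in both directions. Integer flows describe designs, and every design arises in this way.

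Charge $|a-\rho p_c|$ for a flow of $a$ on $c'\to c$ or on $c\to c''$, and charge one per unit on hub arcs. These costs are convex with integer breakpoints. For a given design, their least total is
$$\rho\sum_c\left(|x_{c1}-p_c|+|x_{c2}-p_c|+|x_{c1}-x_{c2}|\right)=2\rho\Delta_{\mathcal B},$$
an integer. Multiply these costs by $1+W_{\max}$, and charge the terms of $W_{\mathcal B}$ on the treated-control arcs. An optimal integer flow minimizes $\Delta_{\mathcal B}$ and, subject to that, $W_{\mathcal B}$. Now apply (1). ■

### 4.2 A penalized criterion suffices

For other ratios we will find, for any rational $\lambda\ge0$, a near-fine design with
$$\Delta_{\mathcal B}+\lambda W_{\mathcal B}\le\alpha\Delta_{\overline{\mathcal B}}+\lambda W_{\overline{\mathcal B}}. \tag{2}$$
A search over $\lambda$, as in Jain and Vazirani (2001), separates the two criteria. From now on, a bar marks a quantity computed from $\overline{\mathcal B}$.

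**Lemma 2.** *Let $\alpha$ and $0<\epsilon\le1/2$ be rational, and suppose (2) can be attained in polynomial time for every $\lambda$. Then one can find in polynomial time a lottery between two near-fine designs with $E\Delta_{\mathcal B}\le(\alpha+\epsilon)\bar\Delta$ and $E\delta_{\mathcal B}\le\beta_0\bar\delta$. There is also an $\left(\frac{\alpha+\epsilon}{1-\epsilon},\frac{\beta_0}{\epsilon}\right)$-algorithm, so $\alpha^*\le\alpha$.*

**Proof.** Compute $\bar\Delta$ by dynamic programming over categories, recording the number of controls used so far from each of the $m$ groups. Put $b=\alpha\bar\Delta$. At $\lambda=0$, (2) gives $\Delta_{\mathcal B}\le b$. At $\lambda=b+1$, it gives $W_{\mathcal B}\le\bar W$, because $W$ is an integer. If the latter design has $\Delta_{\mathcal B}\le b$, use it alone.

Otherwise, bisection finds $\lambda_1<\lambda_2$ with $(\lambda_2-\lambda_1)W_{\max}\le\epsilon\bar\Delta$ whose designs have imbalances $\Delta_1\le b<\Delta_2$. By (2), the second design has $W\le\bar W$, so use it alone if $\Delta_2\le b+\epsilon\bar\Delta$. If not, mix the two designs so that $E\Delta=b+\epsilon\bar\Delta$. Both satisfy $\Delta+\lambda_2W\le b+\epsilon\bar\Delta+\lambda_2\bar W$, so $EW\le\bar W$, and (1) applies.

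To obtain a single design, take the best balanced among those having probability at least $\epsilon$. ■

### 4.3 Exchanges and allowances

An assignment is an integer flow from treated units, through controls and categories, to a sink. The difference between two feasible assignments $M$ and $M'$ decomposes into simple unit cycles, each of which changes arc flows only in the direction of $M'$. Call these cycles *exchanges*. An exchange visits the sink at most once. So it either preserves all category counts, or loses one control in a category where $M$ has more than $M'$ and gains one in a category where $M$ has fewer. Applying any subset of the exchanges to $M$ gives a feasible assignment, and their effects on $W_g$ add.

Fix $\lambda$. For a vector $z\ge0$ of allowed surpluses, define
$$\Phi_g(z)=\min\Big\{\lambda W_g+\sum_c(x_{cg}-p_c-z_c)^+\Big\},$$
the minimum being over feasible assignments for group $g$. This is a minimum cost flow problem, and $\Phi_g$ is nonincreasing. The next lemma says that allowances in different categories are substitutes, a type of result that goes back to Shapley (1962). Write $\mathbf e_c$ for the $c$th unit vector.

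**Lemma 3.** *(i) If $z\le z'$, $z_c=z'_c$ and $a>0$, then*
$$\Phi_g(z)-\Phi_g(z+a\mathbf e_c)\ge\Phi_g(z')-\Phi_g(z'+a\mathbf e_c).$$
*(ii) There is a convex function that is at most $\Phi_g$ everywhere and equals $\Phi_g$ wherever $\rho_gz$ is an integer vector.*

**Proof.** Let $M$ attain $\Phi_g(z)$ and let $M'$ attain $\Phi_g(z'+a\mathbf e_c)$. Form $M_1$ by applying to $M$ the exchanges that gain at $c$, and form $M_2$ by applying to $M$ all the other exchanges. Use $M_1$ at $z+a\mathbf e_c$ and $M_2$ at $z'$. The sum of the two values of $W_g$ is unchanged. In each category, so is the sum of the two arguments of $(\cdot)^+$.

At $c$, the two arguments are swapped if some exchange gains there. Otherwise they differed by at least $a$, and each moves by $a$ toward the old value of the other. At $d\ne c$, they change only if $M$ has more controls in $d$ than $M'$ has. In that case, as $z_d\le z'_d$, the new arguments again lie between the old ones. Convexity of $(\cdot)^+$ gives (i).

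For (ii), allow fractional flows, keeping the integer lower bounds $\lceil\rho_gf_{c\min}\rceil$. The optimal value is convex in $z$, and an integer optimum exists when the breakpoints are integers. ■

### 4.4 Two control groups with any ratios

The algorithm places tokens on categories. A token permits one surplus control from group 2 and excuses $\lfloor r\rfloor$ surplus controls from group 1. For a multiset $S$ with $S_c$ tokens on category $c$, define
$$F(S)=\Phi_1(0)-\Phi_1(\lfloor r\rfloor S/\rho),\qquad \omega(S)=|S|/\kappa+\lambda\min W_2.$$
The last minimum is over feasible assignments with $x_{c2}\le p_c+S_c/\kappa$ for all $c$, and $\omega(S)=\infty$ if there is none. The function $F$ is nondecreasing, and $0\le F(S)\le|S|/\kappa$. By the two parts of Lemma 3, it has diminishing returns: the gain from one more token does not increase as $S$ grows.

We use the colored potential of Buchbinder and Feldman (2024), which develops the local search of Filmus and Ward (2014). Sviridenko, Vondrák and Ward (2017) add a linear term to such a potential; here the added term is the flow cost $\omega$. Fix a rational $\epsilon>0$ and an integer $L$, and set
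$$w_k=\frac1{L+1}\Big(\frac L{L+1}\Big)^{L-k},\qquad w=\sum_{k=1}^Lw_k=1-\Big(\frac L{L+1}\Big)^L\le1-\frac1e.$$
Take $L$ so large that $w\ge1-1/e-\epsilon$. Give each token one of $L$ colors. For a set $A$ of colors, let $S_A$ be the tokens with those colors, and let $F_k$ be the mean of $F(S_A)$ over sets $A$ of size $k$. Put $\Gamma(S)=\sum_{k=1}^L(Lw_k/k)F_k$ and $\tau=\epsilon/(8\rho\kappa I)$.

**Step 1:** Find a feasible assignment for group 2 with the least $W_2$. Start with $S=\kappa s_2$, colored arbitrarily.

**Step 2:** While $\Gamma-\omega$ can be increased by more than $\tau$ by deleting at most one token and adding at most one colored token, do so. Then return the assignments that attain $\Phi_1(\lfloor r\rfloor S/\rho)$ and $\omega(S)$.

**Proposition 2.** *For $m=2$ and fixed $\epsilon$, these steps take polynomial time and attain (2) with*
$$\alpha=\frac32-\Big(1-\frac1e\Big)\frac{\lfloor r\rfloor}{2r}+\epsilon.$$

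**Proof.** Let $W^0$ be the minimum in Step 1. Initially $\Gamma-\omega\ge-\lambda W^0-I$. Since $\Gamma(S)\le w|S|/\kappa$, we always have $\Gamma-\omega\le-\lambda W^0-(1-w)|S|/\kappa$. So there are at most $I/\tau$ moves, and $|S|\le3\kappa I$ throughout.

Let $S$ be the final multiset and let $O=\kappa\bar s_2$. We first arrange their tokens in pairs $(u,o)$, with $u$ from $S$, $o$ from $O$, every token used once and blanks allowed, so that
$$\sum_{(u,o)}\{\omega(S-u+o)-\omega(S)\}\le\lambda\bar W_2+|\bar s_2|-\omega(S). \tag{3}$$
Let $M$ attain $\omega(S)$, and let $S^0\le S$ count its surplus controls. Pair each token of $S-S^0$ with a blank; deleting it reduces $\omega$ by $1/\kappa$. Within each category, pair as many tokens of $S^0$ and $O$ as possible; such pairs leave $\omega$ unchanged.

Now take the exchanges from $M$ to the group 2 assignment of $\overline{\mathcal B}$. Attach the remaining tokens of $S^0$ to distinct exchanges that lose in their categories, and the remaining tokens of $O$ to distinct exchanges that gain in theirs. There are enough exchanges, because surpluses differ by no more than counts do. An exchange gains at $c$ without receiving a token of $O$ only if $M$ has $x_{c2}<p_c$. Hence each exchange, applied alone, gives an assignment permitted by $S-u+o$, where $u,o$ are its tokens. Adding the resulting upper bounds on $\omega$ gives (3). Pairs of two blanks contribute zero on the left and may be discarded, leaving at most $|S|+|O|\le4\kappa I$ pairs.

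Next, diminishing returns gives
$$\Gamma(S-u+o)-\Gamma(S)\ge\{\Gamma(S+o)-\Gamma(S)\}-\{\Gamma(S)-\Gamma(S-u)\}.$$
Average over the color of $o$ and sum over the pairs. The gains from adding the tokens of $O$ singly to $S_A$ total at least $F(O)-F(S_A)$. The losses from deleting the tokens of color $\ell\in A$ singly total at most $F(S_A)-F(S_{A\setminus\{\ell\}})$. So the sum is at least
$$\sum_{k=1}^Lw_k\{F(O)-F_k-L(F_k-F_{k-1})\}=wF(O)-F(S),$$
where we used $(L+1)w_k=Lw_{k+1}$, $(L+1)w_L=1$ and $F_0=0$. No move improves $\Gamma-\omega$ by more than $\tau$. With (3), this yields
$$\omega(S)-F(S)\le\lambda\bar W_2+|\bar s_2|-wF(O)+\epsilon/(2\rho). \tag{4}$$

Put $\theta=\lfloor r\rfloor/r$ and $V=\sum_c\min(\bar s_{c1},\bar s_{c2})$. Lemma 3(ii) gives $F(O)\ge\theta\{\Phi_1(0)-\Phi_1(\bar s_2)\}$. Also $\Phi_1(0)\le\lambda\bar W_1+|\bar s_1|$ and $\Phi_1(\bar s_2)\le\lambda\bar W_1+|\bar s_1|-V$. Therefore
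$$\Phi_1(0)-wF(O)\le\lambda\bar W_1+|\bar s_1|-w\theta V. \tag{5}$$
The returned design has $\max(s_{c1},s_{c2})\le S_c/\kappa+(x_{c1}-p_c-\lfloor r\rfloor S_c/\rho)^+$, so $U+\lambda W\le\omega(S)+\Phi_1(0)-F(S)$. Since $\bar U=|\bar s_1|+|\bar s_2|-V$, (4) and (5) give
$$U+\lambda W\le\bar U+\lambda\bar W+(1-w\theta)V+\epsilon/(2\rho).$$
Add $D$ to both sides. By Lemma 1(iii), $V\le\min(D,\bar U)\le\bar\Delta/2$, and $D>0$ implies $\bar\Delta\ge D\ge1/\rho$. This proves (2). ■

### 4.5 Any number of control groups

Let $\Phi=\sum_g\Phi_g$. The following is a greedy covering method; see Wolsey (1982) and, for a penalized version, Jin et al. (2021).

**Step 1:** Start at $z=0$. Among all ways to raise one coordinate to a level $a/\rho_g\le I$, with $a$ an integer, find one with the greatest decrease in $\Phi$ per unit increase in $|z|$. If that rate exceeds 1, make the change and repeat.

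**Step 2:** Return the assignments that attain $\Phi_1(z),\dots,\Phi_m(z)$.

**Proposition 3.** *For any fixed ratios, these steps take polynomial time and attain (2) with $\alpha=1+\ln m$.*

**Proof.** Coordinates only rise, and there are polynomially many levels. Let $\bar z_c=\max_g\bar s_{cg}$, so $|\bar z|=\bar U>0$ and $\Phi(\bar z)\le\lambda\bar W$. Put $t=\Phi(z)-\lambda\bar W$. By Lemma 3(i), raising coordinates singly to $\max(z_c,\bar z_c)$ produces decreases that total at least $t$. So when $t>0$ the best rate is at least $t/\bar U$.

Define $\psi(t)=t$ for $t\le\bar U$ and $\psi(t)=\bar U\{1+\ln(t/\bar U)\}$ otherwise. This function is concave with derivative $1/\max(1,t/\bar U)$, so $|z|+\psi(t)$ never increases. Initially $t\le\sum_g|\bar s_g|\le m\bar U$, and at the end $t\le\bar U$. Hence the returned design has
$$U+\lambda W\le|z|+\Phi(z)=|z|+\psi(t)+\lambda\bar W\le(1+\ln m)\bar U+\lambda\bar W.$$
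Adding $D$ gives (2). ■

Propositions 1–3 and Lemma 2 prove the upper bounds in Theorem 1.

## 5 Limits to further improvement

### 5.1 A family of matching problems

A *request system* consists of an integer $D\ge1$, some *working categories*, and $\rho_gD$ *requests* for each group $g$. Each request has a nonempty list of working categories. A *choice* selects one listed category for each request.

Build a matching problem as follows. For each request, create a treated unit with its own value of an integer covariate. If the request belongs to group $g$, create, with the same covariate value:

- one group $g$ control in each listed category;
- $\rho_g-1$ group $g$ controls in a common *filler* category;
- $\rho_{g'}$ filler controls for every other group $g'$.

Place $I-D$ of the treated units in the filler category and the other $D$ in a category with no controls. Distance is the absolute difference in the covariate.

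Group $g$ has exactly $\rho_g(I-D)$ fillers, so $D$ has the same meaning as in §3.2. A near-fine design uses all the fillers and $\rho_gD$ working controls from group $g$. The near-fine designs of distance zero are exactly the choices. For $m=2$, every near-fine design has
$$\Delta_{\mathcal B}=3D-V,\qquad V=\sum_{c\text{ working}}\min(x_{c1},x_{c2}). \tag{6}$$

**Lemma 4.** *Suppose an NP-hard problem of distinguishing yes-instances from no-instances reduces in polynomial time to request systems, each with a number $Y>0$. Suppose that for yes-instances some choice has imbalance $Y$ and no near-fine design has less, while for no-instances every choice has imbalance at least $\alpha'Y$. Unless P = NP, there is no $(\alpha,\beta)$-algorithm with $\alpha<\alpha'$, even if $\beta$ depends on the input.*

**Proof.** In a yes-instance, Lemma 1(ii) gives $\bar\Delta=Y$ and $\bar\delta=0$. So the algorithm returns a design with distance zero and imbalance below $\alpha'Y$. In a no-instance there is no such design. Indeed, any design of distance zero becomes a choice when its unused fillers replace working controls in the same blocks, and by Lemma 1(i) this does not increase imbalance. ■

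Further control groups can be added without affecting this argument. Give each treated unit exactly the required number of controls from each new group, with its own category and covariate value. These groups have $x_{cg}=p_c$ in every design.

### 5.2 Minimal imbalance is unattainable in every remaining case

In three-dimensional matching there are three disjoint sets of size $n$ and a family of triples, each with one element from each set. There is a constant $\gamma>0$ such that it is NP-hard to distinguish families containing $n$ disjoint triples from those containing at most $(1-\gamma)n$; see Petrank (1994). We may assume that every element lies in a triple. By taking disjoint copies, we may also make $n$ divisible by any fixed integer.

**Proposition 4.** *Assume P ≠ NP. If two of the ratios differ, or if $m\ge3$, then $\alpha^*>1$.*

**Proof.** By the remark after Lemma 4, it suffices to treat two control groups with unequal ratios and three with equal ratios.

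First let $r=\rho/\kappa>1$. Put $h=\lceil r\rceil\ge2$, $\phi=r-h+1\in(0,1]$ and $N=n/\phi$, with $n$ such that $D=N/\kappa$ is an integer. Each triple is a working category, and a request made by an element lists the triples containing it. Each element of the first set makes one group 1 request, each element of the second makes $h-1$ group 1 requests, and each element of the third makes one group 2 request. Add $N-n$ private categories, each the sole entry in the lists of $h-1$ new group 1 requests and one new group 2 request. Groups 1 and 2 now have $(h-1)N+n=rN=\rho D$ and $N=\kappa D$ requests.

Every working category contains exactly one group 2 control. So in any near-fine design, group 2 occupies exactly $N$ working categories. Suppose these hold $a_1,\dots,a_N$ matched controls from group 1, where $\sum a_\ell\le rN$. Every integer $a$ satisfies $\min(a,r)\le h-1+\phi(a-h+1)$, so
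$$\rho V=\sum_\ell\min(a_\ell,r)\le(h-1)N+\phi n-\phi\Big(rN-\sum_\ell a_\ell\Big). \tag{7}$$
A perfect matching gives a choice with $\rho V=rn+(h-1)(N-n)=(h-1)N+\phi n$, which is optimal by (7).

In any choice, group 2 selects $n$ triples with distinct third elements. If they miss $a$ elements of the first two sets, then deleting at most $a$ of them leaves disjoint triples. In a no-instance, therefore, $a\ge\gamma n$, and so $rN-\sum a_\ell\ge\gamma n$. By (6) and (7), the imbalance exceeds the yes-value $Y\le3D$ by at least $\phi\gamma n/\rho=\gamma\phi^2D/r$. Thus $\alpha^*\ge1+\gamma\phi^2/(3r)$.

Now take three control groups with common ratio $\rho$, and let $n=\rho D$. Each element of the $g$th set makes one group $g$ request. In a near-fine design, $\rho U$ is the number of triples used, which is at least $n$. A perfect matching attains this bound, so $Y=2D$. A choice using $n+a$ triples covers all elements with $3a$ repeated incidences, so it contains at least $n-2a$ disjoint triples. In a no-instance $a\ge\gamma n/2$, and hence $\alpha^*\ge1+\gamma/4$. ■

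### 5.3 The constant $1+1/(2e)$ is sharp for large quotients

We use the following form of the hardness of maximum coverage. For every $\epsilon>0$ there is a constant $k$ such that, given a family of $k$-element subsets of a universe of size $kn$, it is NP-hard to distinguish two cases: some $n$ sets partition the universe, or every $n$ sets cover at most a fraction $1-1/e+\epsilon$ of it. This comes from the proof of Theorem 5.3 of Feige (1998); for the uniform, constant set size, see Feige, Lovász and Tetali (2004) and Feige and Vondrák (2010). We may assume that every element lies in a set.

**Proposition 5.** *Assume P ≠ NP and $m=2$. Then $\liminf\alpha^*\ge1+1/(2e)$ as $r=\rho/\kappa\to\infty$.*

**Proof.** Fix $\epsilon$ and $k$, let $r\ge k$, and put $h=k\lfloor r/k\rfloor$. Take $\kappa$ disjoint copies of the family, and make each set a working category. Each copy has $n$ group 2 requests, each listing all sets of that copy. Each element makes $h/k$ group 1 requests, listing the sets that contain it. Add $(\rho-\kappa h)n$ group 1 requests that list only one common extra category. This is a request system with $D=n$.

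Each set contains $h$ group 1 controls. In a near-fine design, group 2 occupies at most $\kappa n$ sets and never the extra category. So $V\le\kappa nh/\rho=Dh/r$, and a partition of the universe gives a choice attaining this bound.

In a choice, group 2 occupies at most $n$ sets of each copy, and only requests from elements covered by those sets can contribute to $V$. In a no-instance, then, $V\le(1-1/e+\epsilon)Dh/r$. By (6) and Lemma 4,
$$\alpha^*\ge\frac{3-(1-1/e+\epsilon)h/r}{3-h/r}.$$
As $r\to\infty$, $h/r\to1$ and the right side tends to $1+1/(2e)-\epsilon/2$. ■

When $k$ divides $r$, the yes-instances contain an exact match in which the two control groups have identical distributions over the categories.

### 5.4 The logarithm is sharp for many groups

The last bound adapts the set cover reductions of Feige (1998) and Trevisan (2001). We give the argument because we need sets of equal size, a partition in yes-instances, and a division of the elements among a fixed number of groups.

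A label cover instance is a simple bipartite graph, regular on each side, with label sets $\Sigma$ on the left and $\Sigma'$ on the right, and a map $\pi:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi$ sends its left label to its right label. For each fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can. The degrees and label set sizes may be taken to be constants bounded by $\eta^{-O(1)}$; see Arora et al. (1998), Raz (1998) and, for regularity, Feige (1998, §2).

**Proposition 6.** *Assume P ≠ NP and $\rho_1=\dots=\rho_m=1$. Then $\liminf\alpha^*/\ln m\ge1$ as $m\to\infty$.*

**Proof.** Fix an integer $q\ge4$ and let $m$ be large. Put $N=\lceil m^{1-1/q}\rceil$, $T=\lfloor(q-2)\ln N\rfloor$ and $\eta=(\ln N)^{-3}$.

Choose functions $\chi_\sigma:\{1,\dots,N\}\to\mathbb Z_q$, for $\sigma\in\Sigma'$, with this property: whenever one value is forbidden for each of at most $T$ distinct labels, some $\nu$ makes each of those $\chi_\sigma(\nu)$ avoid its forbidden value. Random functions fail for a given list of prohibitions with probability at most $\exp\{-N(1-1/q)^T\}\le\exp\{-N^{1/(q-1)}\}$. There are $\exp\{O(\ln N\ln\ln N)\}$ such lists. So suitable functions exist, and they do not depend on the input.

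Take a label cover instance with $n$ left vertices, left degree $d$ and right degree $d'$. A *star* is a right vertex with a tuple of its edges indexed by $\mathbb Z_q$, repetitions allowed. The universe consists of all triples $(\text{star},\nu,a)$ with $1\le\nu\le N$ and $a\in\mathbb Z_q$. There is one set for each left vertex $u$ and label $\ell$. It contains $(\text{star},\nu,a)$ if, for some position $j$, the $j$th edge ends at $u$ and its map satisfies $\chi_{\pi(\ell)}(\nu)+a=j$. Every set has size $k=Nqd(d')^{q-1}$, and the universe has size $kn$. A labeling satisfying every edge gives $n$ sets that partition the universe.

Suppose at most $(1-3/q)n\ln N$ sets cover the universe, and regard them as a list of labels at each left vertex. By Markov's inequality, in at least a fraction $1/q$ of the stars the $q$ lists have total size at most $T$. In such a star, the lists at two different positions must project to a common label, since otherwise some $(\text{star},\nu,0)$ is uncovered. By symmetry, with probability at least $q^{-3}$, two independent random edges at a random right vertex have lists of size at most $T$ with a common projection. Label each left vertex at random from its list, arbitrarily if the list is empty, and label each right vertex by projecting along a random edge. The expected fraction of edges satisfied is at least $q^{-3}T^{-2}>\eta$. So in a no-instance every cover needs more than $(1-3/q)n\ln N$ sets.

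An element shares a set with fewer than $kq|\Sigma|=N(\ln N)^{O(1)}=o(m)$ others. We can therefore greedily give each element a group number so that no set repeats a number. Take $m$ disjoint copies, shifting the numbers cyclically from copy to copy. Let the sets be working categories, and let each element make one request in its group, listing the sets that contain it. Every group has $D=kn$ requests.

Each working category holds $k$ controls from distinct groups. So in a near-fine design $U$ is the number of working categories used, and $U\ge mD/k=mn$. In a yes-instance a choice attains this bound, and $Y=(k+m)n$. In a no-instance every choice has $U\ge(1-3/q)mn\ln N$. Since $k=o(m)$, Lemma 4 gives $\liminf\alpha^*/\ln m\ge(1-3/q)(1-1/q)$. Let $q\to\infty$. ■

Propositions 4–6 complete the proof of Theorem 1.

## 6 Discussion

### 6.1 Summary

For 1-1-1 or 1-2-2 matching, near-fine balance can be strengthened to minimal imbalance, with KSR's distance factor now measured against the closest best-balanced design. For the 1-3-1 matching in KSR's study of side airbags, no polynomial-time algorithm does this with any finite distance factor unless P = NP. There, the factor 2 for imbalance can be reduced to any number above $1+1/(2e)\approx1.184$. A lottery between two designs retains the distance factor $\beta_0$ in expectation, while our bound for a single design has a larger constant.

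The upper and lower bounds meet only in the two limits of Theorem 1. We have not determined $\alpha^*$ for any particular pair of unequal ratios. For 1-3-1 matching it lies between $1+\gamma/9$ and $1+1/(2e)$, assuming P ≠ NP.

### 6.2 When the lower bounds matter

The hard problems have many small categories, and this is necessary. Minimize $W$ over fractional feasible assignments, with the integer lower bounds used in Lemma 3, subject to $D+U\le\bar\Delta$. This is a linear program. Then, for each group, find the cheapest integer flow whose category counts lie between the floors and ceilings of the fractional counts. This does not increase $W$, and it increases each $s_{cg}$ by less than $1/\rho_g$. The result is a near-fine design with
$$\delta_{\mathcal B}\le\beta_0\bar\delta,\qquad\Delta_{\mathcal B}\le\bar\Delta+C/\min_g\rho_g.$$
So the obstacle is negligible when the unavoidable imbalance is large compared with the number of categories. It concerns covariates, such as surgical procedure or car model, that may have many categories with few people in each.
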